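# Optimal Flow Matching Revisited: A Proof by Just One Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Flow Matching (OFM) rests on a theorem of Kornilov, Mokrov, Gasnikov and Korotin. On vector fields generated by convex potentials, the Flow Matching loss has the same minimizers as the dual loss of quadratic Optimal Transport (OT), whichever plan is used for training. Existing arguments differentiate either the inverse flow map or a solution of the Hamilton–Jacobi equation. We give a short, self-contained proof that does neither. After a change of time, the inverse flow map minimizes a fixed function plus a multiple of a fixed penalty. Comparing two such minimizers makes the loss telescope. The proof covers nonsmooth potentials and infinite values, and it does not need densities.

## 1 Introduction

Flow Matching (FM) [3] learns a vector field by regression on segments whose endpoints are drawn from a transport plan. In general the result depends on the plan. Kornilov et al. [1] showed that this dependence disappears for fields with straight trajectories generated by a convex potential: minimizing the FM loss over such fields solves the dual OT problem.

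Their proof evaluates a time integral along an implicitly defined curve and uses the **Hessian of the potential**. A shorter route can be extracted from a later note [2]. It goes through the **Hamilton–Jacobi equation**, and so requires differentiability of a value function in both space and time.

**Contributions.** We prove the theorem of [1] in full, with no differentiability of the potential, the curve or the value function (§3.1). The key identity needs only two facts: certain points are minimizers, and the potential is lower semicontinuous. It therefore extends to non-convex potentials (§3.3). The comparison of minimizers is a classical device, familiar from De Giorgi's variational interpolation [4, §3.1]. Our contribution is to reduce the OFM theorem to it (§3.2).

## 2 Background and Related Works

We define the two losses (§2.1, §2.2) and then describe the known ways of relating them (§2.3).

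**Notations.** Let $\mathcal P_2(\mathbb R^D)$ be the set of probability distributions with finite second moment, and $\Pi(p_0,p_1)$ the set of plans with marginals $p_0,p_1$. A *convex potential* is a convex, lower semicontinuous function $\Psi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. This includes all convex $\Psi:\mathbb R^D\to\mathbb R$, the class considered in [1]. Its subdifferential is $\partial\Psi$ and its conjugate is $\overline\Psi(y)=\sup_z[\langle y,z\rangle-\Psi(z)]$. Given $x_0,x_1$, we write $x_t=(1-t)x_0+tx_1$.

### 2.1 Dual Optimal Transport

For $p_0,p_1\in\mathcal P_2(\mathbb R^D)$, the dual problem of quadratic OT [10] is to minimize

$$\mathcal L_{OT}(\Psi)=\int\Psi\,dp_0+\int\overline\Psi\,dp_1. \tag{1}$$

Every convex potential lies above an affine function [9, §12], and so does $\overline\Psi$ by its definition. Both integrals are therefore well defined in $(-\infty,+\infty]$.

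### 2.2 Optimal Flow Matching

**Optimal vector fields.** The field $u^\Psi$ of [1] carries a point $z$ to $y=\nabla\Psi(z)$ at constant speed. Thus $u_t^\Psi(x)=y-z$ when $x=(1-t)z+ty$. At a kink of $\Psi$ we allow any $y\in\partial\Psi(z)$. Equivalently, for $0<t<1$,

$$u^\Psi_t(x)=\frac{x-Z_t(x)}{t},\qquad Z_t(x)=\operatorname*{arg\,min}_{z}\Big[\frac{1-t}{2}\|z\|^2+t\Psi(z)-\langle x,z\rangle\Big]. \tag{2}$$

This is also how the starting point $Z_t(x)$ is computed in [1, §3.2]. The following routine statement confirms that the definition makes sense.

**Proposition 1 (Well-Defined Field).** *Let $\Psi$ be a convex potential. The minimizer in (2) exists, and it is the unique $z$ with $x\in(1-t)z+t\,\partial\Psi(z)$. It is continuous in $(t,x)\in(0,1)\times\mathbb R^D$.*

**Training objective.** For $\pi\in\Pi(p_0,p_1)$, the OFM loss is

$$\mathcal L^\pi_{OFM}(\Psi)=\int_0^1\!\!\int\|u^\Psi_t(x_t)-(x_1-x_0)\|^2\,d\pi(x_0,x_1)\,dt. \tag{3}$$

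### 2.3 Existing Proofs

The link between (1) and (3) is the following identity, found in [1, Lemma 2]:

$$\int_0^1\|u^\Psi_t(x_t)-(x_1-x_0)\|^2\,dt=2\big[\Psi(x_0)+\overline\Psi(x_1)-\langle x_0,x_1\rangle\big]. \tag{4}$$

All the difficulty of the theorem lies in proving it.

**Integration along a curve.** In [1], the equation defining $Z_t(x_t)$ is differentiated, which turns the left side of (4) into a line integral involving $\nabla^2\Psi$. This is split into four exact differentials and evaluated between $x_0$ and $\nabla\overline\Psi(x_1)$. The computation presupposes that the Hessian and the second endpoint exist.

**Hamilton–Jacobi equation.** Kornilov and Korotin [2] prove an analogous theorem for Action Matching. They work with a function that can be written as

$$s_t(x)=\min_z\Big[\Psi(z)-\frac{\|z\|^2}{2}+\frac{\|x-z\|^2}{2t}\Big].$$

They obtain $\nabla s_t=u_t^\Psi$ by differentiating a conjugate, and $\partial_ts_t=-\frac12\|u^\Psi_t\|^2$ from the Envelope Theorem. To deduce (4), one then justifies the chain rule for $s_t(x_t)$, integrates, and finds the limits of $s_t(x_t)$ at $t=0$ and $t=1$. This is the shortest route to (4) that we know from the Flow Matching literature.

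## 3 The Comparison Argument

We state the theorem and the idea of its proof (§3.1), discuss earlier work (§3.2), and record an extension (§3.3). Complete proofs are in Appendix A.

### 3.1 Theory: Deriving the Equivalence

**Theorem 1 (OFM and OT Equivalence).** *Let $p_0,p_1\in\mathcal P_2(\mathbb R^D)$ and let $\pi\in\Pi(p_0,p_1)$ be **any** plan. For **every** convex potential $\Psi$,*

$$\mathcal L^\pi_{OFM}(\Psi)=2\,\mathcal L_{OT}(\Psi)-2\int\langle x_0,x_1\rangle\,d\pi, \tag{5}$$

*where the last integral is finite. Hence the two losses have the same minimizers over any class of convex potentials.*

Theorem 1 of [1] is the case of absolutely continuous $p_0,p_1$ and the class of real-valued convex functions.

**Main idea.** Fix $x_0,x_1$ and set $\lambda=1/t-1$. At $x=x_t$, problem (2) is equivalent to

$$\min_z\big[f(z)+\lambda\|z-x_0\|^2\big],\qquad f=2\Psi-2\langle x_1,\cdot\rangle.$$

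Neither $f$ nor the centre $x_0$ depends on time. As $\lambda$ grows from $0$ to $\infty$, the minimum value climbs from $\inf f$ to $f(x_0)$, and this total rise is the right side of (4). Testing each minimizer in a neighbouring problem shows that the rise is also the integral of the optimal penalty $\|z-x_0\|^2$ over $\lambda$. That integral is the left side of (4).

### 3.2 Relation to Prior Works

**OFM and Action Matching** [1, 2]. The theorem, identity (4), and the final averaging over $\pi$ are due to [1]. So is the one-line formula for the residual, which we rederive, and our $\lambda$ is the reciprocal of a variable used there. Our minimum value equals $2s_t(x_t)$ up to an affine function of $t$. The gain over [2] comes from writing it as a minimum of affine functions of one scalar, which removes the need to differentiate it.

| | Curve integral [1] | Route via [2] | This paper |
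|---|---|---|---|
| Objects differentiated | $\nabla\Psi$ and the curve $Z_t(x_t)$ | $s_t(x)$, in $x$ and in $t$ | none |
| Main tools | implicit differentiation, exact differentials, conjugate calculus | gradient of a conjugate, Envelope Theorem, chain rule | a telescoping sum |
| Regularity to assume or establish | Hessian of $\Psi$, existence of $\nabla\overline\Psi(x_1)$ | joint differentiability of $s$ | lower semicontinuity of $\Psi$ |

**Variational interpolation** [4]. Inequality (7) below is the standard first step towards De Giorgi's energy identity [4, Theorem 3.1.4]. The same comparison underlies Myerson's payment formula [5]. Our reduction shows that (4) is in substance De Giorgi's identity for the energy $\Psi-\langle x_1,\cdot\rangle-\frac12\|\cdot-x_0\|^2$, started at $x_0$, with step size tending to $1$. We prove what we need directly and invoke neither result.

**Proximal formulas** [6, 7]. Fukumizu et al. [6] express the field of the optimal plan through a proximal map with parameter $(1-t)/t$, and they also tilt the potential by a linear term. Their aim is the stability of the flow. Carlier [7] uses the same minimizers as we do, at a single value of $\lambda$, to bound the bracket in (4) from below.

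**Morphological Flow Matching** [8]. Fall et al. build fields from non-convex potentials by the Hopf–Lax formula. In the Euclidean quadratic case, their optimality gap is proportional to $f(x_0)$ minus our minimum value. They show that, when the minimizer is unique, this gap vanishes exactly when the FM residual does.

### 3.3 Theory: Beyond Convexity

In the proof of (4), convexity serves only to supply the minimizers in (2).

**Proposition 2 (Non-Convex Potentials).** *Let $\Psi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite somewhere, and fix $x_0,x_1$. Suppose that the minimum in (2) at $x=x_t$ is attained for every $t\in(0,1)$. Then (4) holds for any choice of minimizers.*

## 4 Illustrations

Take $D=1$, $\Psi(z)=|z|$ and $x_0=1$. Both examples below lie outside the curve computation of §2.3.

**A kink.** For $x_1=0$, the minimizer is $\max(0,1-1/\lambda)$. The left side of (4) is $\int_0^\infty\min(1,\lambda^{-2})\,d\lambda=2$, which equals $2[\Psi(1)+\overline\Psi(0)]$. The minimizer stays at the kink for all $t\ge1/2$, although $\Psi$ is differentiable almost everywhere.

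**An infinite conjugate.** For $x_1=2$, the minimizer is $1+1/\lambda$, which escapes to infinity as $t\to1$. The left side of (4) is $\int_0^\infty\lambda^{-2}\,d\lambda=+\infty$, in agreement with $\overline\Psi(2)=+\infty$.

## 5 Discussion

**Why the plan does not matter.** The squared FM residual carries the factor $1/t^2$, and $dt/t^2$ is exactly the increment of the penalty weight. The loss on each segment therefore telescopes to two end values. The only term in them that couples $x_0$ with $x_1$ is $\langle x_0,x_1\rangle$, which does not involve $\Psi$.

**Limitations.** As in [1], the result concerns the quadratic cost, linear interpolation and uniformly sampled time.

## References

[1] N. Kornilov, P. Mokrov, A. Gasnikov, A. Korotin. Optimal Flow Matching: learning straight trajectories in just one step. *NeurIPS*, 2024. arXiv:2403.13117.

[2] N. Kornilov, A. Korotin. On the equivalence of optimal transport problem and action matching with optimal vector fields. arXiv:2510.27385, 2025.

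[3] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[4] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[5] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[6] K. Fukumizu, W. Huang, H. Bao, S. Xu, N. Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.

[7] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM Journal on Optimization* 33, 2023.

[8] T. Fall, E. H. S. Diop, M. Daoudi. Morphological flow matching: one-step generation via Hopf–Lax formula in Riemannian manifolds. arXiv:2611.40051, 2026.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[10] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

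## Appendix A. Proofs and Auxiliary Statements

The first proof only checks the definition of the field. The main argument is Lemma 1.

**Proof of Proposition 1** (Well-Defined Field). The objective in (2) is lower semicontinuous and strictly convex on its domain. It is coercive because $\Psi$ lies above an affine function. So it has a unique minimizer $z$, characterized by the first-order condition $x=(1-t)z+ty$ with $y\in\partial\Psi(z)$.

Let $z',y'$ correspond in the same way to $(t',x')$. Then

$$(1-t')(z'-z)+t'(y'-y)=x'-x-(t'-t)(y-z).$$

Take the inner product with $z'-z$ and use $\langle y'-y,z'-z\rangle\ge0$. This gives $(1-t')\|z'-z\|\le\|x'-x\|+|t'-t|\,\|y-z\|$, which proves continuity. ∎

**Lemma 1 (Telescoping Lemma).** *Identity (4) holds in $[0,+\infty]$ for every convex potential $\Psi$ and all $x_0,x_1\in\mathbb R^D$.*

**Proof.** *Change of time.* Put $f(z)=2\Psi(z)-2\langle x_1,z\rangle$ and $\lambda=1/t-1$. At $x=x_t$, the objective in (2) multiplied by $2/t$ equals $f(z)+\lambda\|z-x_0\|^2-\lambda\|x_0\|^2$. Hence $z_\lambda:=Z_t(x_t)$ attains the finite minimum

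$$m(\lambda):=\min_z\big[f(z)+\lambda\|z-x_0\|^2\big].$$

Let $q(\lambda)=\|z_\lambda-x_0\|^2$. Since $x_1-x_0=(x_t-x_0)/t$, the residual in (4) is $(x_0-z_\lambda)/t$. Also $|d\lambda|=dt/t^2$ and $\inf f=-2\overline\Psi(x_1)$. So (4) reads

$$\int_0^\infty q(\lambda)\,d\lambda=f(x_0)-\inf f. \tag{6}$$

*Comparison.* Let $h>0$. Using $z_{\lambda+h}$ as a competitor for $m(\lambda)$, and $z_\lambda$ as a competitor for $m(\lambda+h)$, gives

$$h\,q(\lambda+h)\ \le\ m(\lambda+h)-m(\lambda)\ \le\ h\,q(\lambda). \tag{7}$$

Thus $q$ is nonincreasing and $m$ is nondecreasing. Summing (7) over $\lambda=h,2h,\dots$ yields

$$\int_{2h}^\infty q\ \le\ \sum_{k\ge2}h\,q(kh)\ \le\ \sup m-m(h)\ \le\ \sum_{k\ge1}h\,q(kh)\ \le\ \int_0^\infty q. \tag{8}$$

Letting $h\downarrow0$, we get $\int_0^\infty q=\sup m-\inf m$.

*End values.* Exchanging the infima over $\lambda$ and $z$ gives $\inf m=\inf f$. The competitor $z=x_0$ gives $\sup m\le f(x_0)$. For the reverse inequality, let $\lambda\to\infty$. If $q(\lambda)\to0$, then $z_\lambda\to x_0$, and lower semicontinuity gives $\sup m\ge\liminf f(z_\lambda)\ge f(x_0)$. Otherwise $q$ has a positive limit, and (8) forces $\sup m=+\infty\ge f(x_0)$. This proves (6). ∎

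**Proof of Theorem 1** (OFM and OT Equivalence). Integrate (4) against $\pi$. The integrand of (3) is nonnegative, and it is continuous by Proposition 1. By Tonelli's theorem, the left side becomes $\mathcal L^\pi_{OFM}(\Psi)$.

On the right side, $\langle x_0,x_1\rangle$ is integrable because the second moments are finite. The negative parts of $\Psi(x_0)$ and $\overline\Psi(x_1)$ are integrable by §2.1. We may therefore integrate term by term, which gives (5). The last term of (5) is finite and independent of $\Psi$, so the minimizers coincide. ∎

**Proof of Proposition 2** (Non-Convex Potentials). The proof of Lemma 1 applies unchanged, since it uses only that each $z_\lambda$ is a minimizer and that $f$ is lower semicontinuous. The integrand of (4) is measurable for any choice of minimizers, because (7) makes $q$ monotone. ∎
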